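# Overshoot-Free Secondary Frequency Control of Lossless Power Systems: The Exact Speed Limit and a Multi-Level Law That Approaches It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A speed limit and a matching control law are presented for restoring frequency with economic dispatch so that, after a load increase, no bus ever exceeds the nominal frequency. The model is the nonlinear lossless network with constant voltages and no actuator dynamics. The load step is smaller than the smallest line margin. The infimum of the mean lag of the total control input, over all overshoot-free controls, is an explicit number $H$ that does not depend on the inertias. A nonlinear multi-level law using only frequency measurements and local tuning is overshoot-free for strictly convex costs and delayed communication. For bounded delays and large gains, its lag approaches $H$ and its integrated frequency error approaches the minimum at all machine and inverter buses simultaneously. The law adds local damping where needed, and every input without added damping is monotone. In the linearized model, no fixed linear law that shares load with finite time error is overshoot-free on all networks.

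## I. Introduction

When a load is switched on, the frequency of a power system falls. Primary control arrests the fall. Secondary control brings the frequency back and should leave the additional load with the cheapest units. The return should be fast, and it should not drive the frequency past its nominal value.

The steady-state part of this task is well understood; see the survey [9]. Convergence to the economic dispatch has been proven for centralized control [4], for general convex costs [5], under communication delays [6], [7], and with capacity constraints [8].

The transient part motivated *Power-Imbalance Allocation Control* (PIAC) [2] and its multi-level form MLPIAC, due to Xi, Lin, Shen and van Schuppen [1]. Under these laws the *total* control input converges without oscillation, at a rate chosen by the designer. The frequency is assessed through one aggregate variable, and differences between buses are left to primary control. The analysis is continued in [3]. A restriction on the gains, general convex costs and delays are listed as open in [1].

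Other work on transients shapes the aggregate frequency [10], keeps bus frequencies inside a band [11], [12], or derives waterbed-type limits on synchronization recovery [13]. To our knowledge, none of it determines how fast economic dispatch can be reached when no *actual* bus frequency may overshoot, or gives a feedback law with that guarantee.

This paper does both, for the model of [1] and load steps smaller than the smallest line margin. Its contributions are:

1. **An exact speed limit.** Every overshoot-free restoration has lag at least $H$ (Theorem III.1), and $H$ is the infimum (Corollary IV.4). In particular, a convergent MLPIAC response overshoots at some bus whenever its gain $k_1$ exceeds $1/H$.
2. **A multi-level law that approaches the limit** (Theorem IV.3). Its only knowledge of the lines is an upper bound on the total susceptance at each node. Up to an explicit additive term, it minimizes the accumulated frequency error at every controlled node and every time, among secure overshoot-free responses whose set points do not overshoot.
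3. **Necessity of nonlinearity.** In the linearized model, no fixed linear law that shares load with finite time error is overshoot-free on all networks (Theorem III.3).
4. **Stability without a gain condition.** The new law is locally asymptotically stable for all positive gains, strictly convex costs with limits, and delays under which information keeps arriving (Theorem V.1). No such claim is made for MLPIAC itself.

Several ideas are borrowed. The imbalance estimator is that of PIAC. In the linearized model without inertia, $H$ is the *access time* of a random walk in the theory of stopping rules of Lovász and Winkler [14], [15]. The law is a feedback analogue of the filling rule [14], [16], and its optimality resembles the obstacle characterization of the divisible sandpile [17]. The minmod limiter comes from numerical conservation laws [18]. That nonlinear feedback can beat a linear overshoot limit is known from reset control [19].

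Line losses, voltage dynamics, actuator dynamics and noise are not treated.

Section II states the model and the problem. Section III proves the limits. Section IV defines the law and proves its transient properties, and Section V its stability. A case study and conclusions follow in Sections VI and VII.

## II. Dynamic model and secondary control

The network is a connected graph $(\mathcal V,\mathcal E)$ with effective susceptances $B_{ij}=B_{ji}>0$ on its lines. Its nodes are synchronous machines $\mathcal V_M$, frequency dependent devices $\mathcal V_F$ such as inverters, and passive loads $\mathcal V_P$. The controlled nodes are $\mathcal V_K=\mathcal V_M\cup\mathcal V_F\neq\emptyset$. Put
$$\theta_{ij}=\theta_i-\theta_j,\qquad F_i(\theta)=\sum_jB_{ij}\sin\theta_{ij},\qquad b_i=\sum_jB_{ij}.$$
The model is
$$\begin{aligned}
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i+D_i\omega_i&=P_i-F_i(\theta)+u_i,&&i\in\mathcal V_K,\\
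0&=P_i-F_i(\theta),&&i\in\mathcal V_P .
\end{aligned}\tag{1}$$
Here $\omega_i$ is the frequency deviation, $P_i$ the injection and $u_i$ the control input. We have $D_i>0$ on $\mathcal V_K$, $M_i>0$ on $\mathcal V_M$ and $M_i=0$ on $\mathcal V_F$. At passive nodes, $u_i=0$ and $\omega_i=\dot\theta_i$.

A subscript $s$ denotes a sum over nodes, as in $P_s,u_s,D_s$, and $z^\pm=\max(\pm z,0)$. The *secure* angles are
$$\Theta=\{\theta\in\mathbb R^{\mathcal V}:|\theta_{ij}|<\pi/2\text{ for all }(i,j)\in\mathcal E\}.$$

Each $i\in\mathcal V_K$ has a strictly convex $C^1$ cost $J_i$ on a compact interval $[\underline u_i,\overline u_i]$, which may be a single point. Let $R(Q)$ solve the economic dispatch problem
$$\min\sum_iJ_i(u_i)\quad\text{s.t.}\quad\sum_iu_i=Q,\quad\underline u_i\le u_i\le\overline u_i.\tag{2}$$
Extend $R$ continuously by constants outside $[\underline u_s,\overline u_s]$. By the marginal cost conditions, each $R_i$ is nondecreasing. Since the $R_i$ sum to $Q$ on this interval, each is 1-Lipschitz. The limits in (2) constrain the dispatch. Transient inputs are unconstrained unless stated otherwise, as in [1].

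**Assumption II.1.** For $t\ge0$, $P$ is constant and $-P_s\in[\underline u_s,\overline u_s]$.

Write $u^*=R(-P_s)$ for the optimal dispatch.

**Assumption II.2.** For $t<0$ the injections are $P^0$, and the system and its controller are at rest with $\omega=0$, $\theta=\theta^0\in\Theta$ and $u=u^0=R(-P_s^0)$. At $t=0$ the injections step to $P=P^0-\ell$, where
$$\|\ell\|_1<\min_{(i,j)\in\mathcal E}B_{ij}\big(1-|\sin\theta^0_{ij}|\big).\tag{3}$$

The step is a *load increase* if $\ell\ge0$ and $\ell\ne0$. Load decreases are symmetric. Under these assumptions, Lemma A.1 gives $\theta^*\in\Theta$ with $F(\theta^*)=P+u^*$, unique up to a common shift of the angles.

**Definition II.3.** A *response* is a solution of (1) on $[0,\infty)$ after the step, for any locally integrable input. It is *restoring* if $\omega_i\to0$ on $\mathcal V_K$, $u\to u^*$, and $\theta_{ij}\to\theta^*_{ij}$ on all lines. For a load increase, it is *overshoot-free* if $\omega_i\le0$ almost everywhere for every $i\in\mathcal V_K$. Its *time errors* and its *lag* are
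$$\phi_i(t)=-\int_0^t\omega_i\,dt',\qquad T=\frac1{\ell_s}\lim_{t\to\infty}\int_0^t(u_s^*-u_s)\,dt'.$$

If $u_s$ converges as a single exponential, $T$ is its time constant.

**Problem II.4.** Find the least lag and the least time errors of overshoot-free restoring responses. Design a multi-level feedback law that achieves them without a model of the network.

## III. Limits of overshoot-free control

Consider a load increase. Fix the shift of $\theta^*$ and define $H$ by
$$\phi^*=\theta^0-\theta^*,\qquad\min_{i\in\mathcal V_K}\phi_i^*=0,\qquad H=\frac1{\ell_s}\sum_{i\in\mathcal V_K}D_i\phi_i^*.\tag{4}$$
Thus $H$ is computed from the damping and the power flows before and after the step.

**Theorem III.1.** Let Assumptions II.1 and II.2 hold with a load increase. Every restoring response with finite lag satisfies
$$\phi_i(\infty)=\phi_i^*+\frac{\ell_s}{D_s}(T-H),\qquad i\in\mathcal V_K.\tag{5}$$
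At a controlled node with $\phi_i^*=0$ it therefore satisfies
$$\int_0^\infty\omega_i^+\,dt\ge\frac{\ell_s}{D_s}(H-T).\tag{6}$$
Every overshoot-free restoring response has $T\in[H,\infty]$ and $\int_0^\infty|\omega_i|\,dt\ge\phi_i^*$ for all $i\in\mathcal V_K$.

*Proof:* Summing (1) over all nodes and integrating gives
$$\int_0^t(u_s^*-u_s)\,dt'=\sum_iD_i\phi_i(t)-\sum_iM_i\omega_i(t).$$
The angle differences converge, so $\phi_i(t)=\phi_i^*+\chi(t)+o(1)$ with $\chi$ independent of $i$. The right side is then $\ell_sH+D_s\chi(t)+o(1)$. This gives (5), and (6) follows from $\int\omega_i^+\ge-\phi_i(\infty)$.

In an overshoot-free response every $\phi_i$ is nonnegative and nondecreasing. A node with $\phi_i^*=0$ then shows that $\chi$ has a limit in $[0,\infty]$, which proves the last statement. $\Box$

Under MLPIAC the total input obeys [1]
$$\dot\upsilon=P_s+u_s,\qquad\dot u_s=-k_2(k_1\upsilon+u_s).$$
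At rest $\upsilon=-u_s/k_1$, so integrating the first equation gives $T=1/k_1$. Hence a restoring MLPIAC response with $k_1>1/H$ overshoots, whatever the partition into areas and the other gains. The dispatch requires the angles to spread apart. If their weighted mean falls too little, some angle must rise.

The next proposition shows that this limit is tied to the slowest mode of the network. It is the counterpart of the classical bound of mixing time by relaxation time.

**Proposition III.2.** Let $|\mathcal V_K|\ge2$ and $u_s^0<\overline u_s$. Let $K_0$ be the Jacobian of $F$ at $\theta^0$ with the passive nodes eliminated, and let $\lambda_2$ be the smallest positive eigenvalue of $D^{-1}K_0$, where $D=\operatorname{diag}(D_i)$. Let $H_j(\varepsilon)$ be the value of $H$ for a load increase $\varepsilon$ at node $j\in\mathcal V_K$. Then, for any costs,
$$\liminf_{\varepsilon\downarrow0}\max_jH_j(\varepsilon)\ge1/\lambda_2 .$$

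*Proof:* The probability vector $a=(u^*-u^0)/\varepsilon$ does not depend on $j$. By the inverse function theorem, $K_0\phi^*=\varepsilon(e_j-a)+O(\varepsilon^2)$, where $e_j$ is the unit vector.

Take $f\neq0$ with $K_0f=\lambda_2Df$. Since $\sum_iD_if_i=0$, we have $f_{\min}<0<f_{\max}$. Multiplying by $f^T$ and using $\phi^*\ge0$ gives
$$\lambda_2f_{\min}H_j\le f_j-a^Tf+O(\varepsilon)\le\lambda_2f_{\max}H_j .$$
Use the upper bound where $f_j=f_{\max}$ and the lower bound where $f_j=f_{\min}$. Subtracting,
$$f_{\max}-f_{\min}\le\lambda_2(f_{\max}-f_{\min})\max_jH_j+O(\varepsilon).\qquad\Box$$

An overshoot-free law must therefore slow down on a weak network. A linear law cannot do so for all disturbances. To show this, consider the linearized model in deviation variables, with the passive nodes eliminated:
$$\dot\phi=-\omega,\qquad M\dot\omega+D\omega=K\phi+u-\ell .$$
Here $M=\operatorname{diag}(M_i)$ and $K$ is the Laplacian of a connected graph.

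A *linear law* is $\hat u(z)=-C(z)\hat\omega(z)$, where $C$ is any transfer matrix meromorphic in $\operatorname{Re}z>0$. It may be centralized, of any order, and contain delays. Fix a probability vector $a$ of participation factors with at least two positive entries. The law *dispatches on* $K$ if, for every step $\ell$, $\phi$ has a finite limit and $u\to a\ell_s$.

**Theorem III.3.** Suppose a linear law dispatches on $K$. There are constants $C_1>0$ and $C_2$ with the following property. If $\varepsilon>0$ and the law also dispatches on $\varepsilon K$, then on $\varepsilon K$ a unit load increase at some node gives, at some node $i$,
$$\int_0^\infty\omega_i^+\,dt\ge C_1/\varepsilon-C_2 .$$

*Proof:* Write $\phi(\infty)=G_K\ell$. The steady-state equation is $KG_K=I-a\mathbf 1^T$. Hence $KG_Ka=0$, so $G_Ka=C_2\mathbf 1$ for a scalar $C_2$.

Put $N(z)=Mz^2+Dz+zC(z)$. Then $(N+K)z\hat\phi=\ell$, and the final value theorem gives $G_K=\lim_{z\downarrow0}(N(z)+K)^{-1}$, away from the poles of $C$. The same holds for $G=G_{\varepsilon K}$. The resolvent identity passes to the limit:
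$$G_K-G=G(\varepsilon K-K)G_K .$$
Applying it to $a$ gives $Ga=G_Ka=C_2\mathbf 1$.

Let $\mu=\max_{i,j}G_{ij}^-$, and fix $j$ with $0<a_j<1$. From $Ga=C_2\mathbf 1$,
$$-\mu\le G_{ij}\le\frac{C_2+(1-a_j)\mu}{a_j}\qquad\text{for all }i.$$
So the spread (maximum minus minimum) of column $j$ of $G$ is at most $(C_2+\mu)/a_j$.

On the other hand, $\varepsilon KGe_j=e_j-a=KG_Ke_j\ne0$. The spread therefore equals $S/\varepsilon$, where $S>0$ is the spread of $G_Ke_j$. Thus $\mu\ge a_jS/\varepsilon-C_2$. Since $\int\omega_i^+\ge\phi_i(\infty)^-$, the claim holds with $C_1=a_jS$. $\Box$

Finally, an underdamped machine cannot always be handled by inputs that stay between their old and new values.

**Proposition III.4.** Let a machine with $D_1^2<4M_1B$ be joined by one unloaded line of susceptance $B$ to a node $2\in\mathcal V_F$. There are a damping $D_2$, quadratic costs and a load increase for which no input with $u^0\le u(t)\le u^*$ is overshoot-free.

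*Proof:* Take $u^0=0$, a load $\varepsilon$ at node 1, and costs giving $u^*=\varepsilon(a,1-a)$. With $\eta=\phi/\varepsilon$ and $f=(B/\varepsilon)\sin(\varepsilon(\eta_1-\eta_2))$,
$$M_1\ddot\eta_1+D_1\dot\eta_1+f=1-u_1/\varepsilon,\qquad D_2\dot\eta_2=f-u_2/\varepsilon .$$
Let $\varepsilon$, $a$ and $1/D_2$ tend to zero. By Gronwall's inequality, $\eta_1$ converges in $C^1$ on bounded intervals, uniformly over the allowed inputs, to the step response of $1/(M_1z^2+D_1z+B)$. The derivative of that response changes sign. $\Box$

## IV. Multilevel control approach

Two rates are available to a unit. A decentralized integrator asks for a rate proportional to the local frequency error, which ignores cost. PIAC asks the unit to move toward its economic share, which may happen before the disturbance has reached it. The law below takes the smaller of the two rates.

### A. Definition of FLPIAC

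The *minmod* function $\operatorname{mm}(y,z)$ is the median of $0$, $y$ and $z$. It is Lipschitz. It equals the argument of smaller modulus if $yz>0$, and zero otherwise.

**Definition IV.1 (Frequency-Limited PIAC, FLPIAC).** Let $k,\kappa_i,\nu_i>0$ and $c_i\ge0$. Each node $i\in\mathcal V_K$ runs the estimator
$$\dot\xi_i=k(u_i-D_i\omega_i-q_i),\qquad q_i=\xi_i-kM_i\omega_i .\tag{7}$$
The higher levels form two sums, each from values with equal time stamps:
$$Q=\sum_iq_i,\qquad w=\sum_i(r_i-v_i)^+ .$$
Let $\sigma_i(t)$ be the stamp of the newest sums available at node $i$. The node's reference is $r_i(t)=R_i\big(Q(\sigma_i(t))\big)$. Its set point $v_i$ and its input obey
$$\begin{aligned}
\dot v_i&=\operatorname{mm}\big(-\kappa_i\omega_i,\ \nu_i(r_i-v_i)\big)-\nu_i\min\big\{(v_i-r_i)^+,\ w(\sigma_i(t))\big\},\\
u_i&=v_i-c_i\omega_i .
\end{aligned}\tag{8}$$
At rest, $v=r=q=u^0$.

At level 2, each area controller adds the values of its own nodes. At level 1, the area controllers exchange partial sums along a spanning tree. Further levels can be inserted in the same way. Each area controller converts $Q$ to a price using the aggregate supply curve, which is static data. It broadcasts the price and $w$, and each node reads $r_i$ from its own cost curve.

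The last term of $\dot v_i$ corrects a misallocation when some units are above their references and others are below. It will be shown to vanish after a step from rest.

**Assumption IV.2.** The nodes share a clock. Each $\sigma_i$ is nondecreasing, with $0\le\sigma_i(t)\le t$ and $\sigma_i(t)\to\infty$.

Thus a node holds the values of time 0 until its first message arrives. Sampling, lost messages and unbounded delays are allowed.

In $\Theta$ the passive angles are locally smooth functions of the other angles. The closed loop is then a delay equation that is measurable in $t$ and locally Lipschitz in the state history, so it has unique local solutions.

The transient results use the local tuning rule
$$M_i\nu_i\le D_i,\qquad g_i\nu_i\ge b_i+\kappa_i,\qquad\text{where }g_i=D_i+c_i-M_i\nu_i .\tag{9}$$
It can always be met, and an upper bound on $b_i$ suffices:

- For $i\in\mathcal V_F$, take $c_i=0$, any $\kappa_i$, and $\nu_i=(b_i+\kappa_i)/D_i$.
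- For a machine with $D_i^2>4M_ib_i$, take $c_i=0$, $\nu_i=D_i/(2M_i)$ and $\kappa_i\le D_i^2/(4M_i)-b_i$.
- For any machine, take any $\kappa_i$, $\nu_i=D_i/M_i$ and $c_i=M_i(b_i+\kappa_i)/D_i$.

By Proposition III.4, the constant 4 in the second case cannot be lowered.

### B. Properties of FLPIAC

For a load increase, define
$$\delta=\max_j\frac{u_j^*-u_j^0}{\kappa_j}+\int_0^\infty\max_j\frac{\nu_j}{\kappa_j}\big(u_j^*-r_j(t)\big)\,dt .\tag{10}$$

**Theorem IV.3.** Let Assumptions II.1, II.2 and IV.2 and the rule (9) hold. FLPIAC has the following properties.

(a) For a step of any signs, the response exists for all $t\ge0$, stays in $\Theta$ and is restoring. No line flow ever changes by more than $\|\ell\|_1$. Each $v_i$ moves monotonically from $u_i^0$ to $u_i^*$.

(b) At all times,
$$\sum_{i\in\mathcal V_K}g_i\omega_i^+\le\|\ell^-\|_1,\qquad\sum_{i\in\mathcal V_K}g_i\omega_i^-\le\|\ell^+\|_1 .$$
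After a load increase, $\omega_i(t)\le0$ at every bus for all $t>0$. Moreover $u_i\ge u_i^0$ and $u_s\le u_s^*$.

(c) After a load increase, for all $i\in\mathcal V_K$,
$$\phi_i^*\le\int_0^\infty|\omega_i|\,dt\le\phi_i^*+\delta,\qquad H\le T\le H+\frac{D_s}{\ell_s}\delta .$$

(d) Let $(\tilde\theta,\tilde\omega,\tilde u)$ be any overshoot-free response to the same load increase that stays in $\Theta$ and satisfies $\tilde u_i+c_i\tilde\omega_i\le u_i^*$ for all $i\in\mathcal V_K$. Then
$$\int_0^t|\omega_i|\,dt'\le\int_0^t|\tilde\omega_i|\,dt'+\delta\qquad\text{for all }i\in\mathcal V_K,\ t\ge0 .$$

The input condition in (d) holds in particular if $\tilde u\le u^*$. The competing input may be designed with full knowledge of the network and the disturbance.

*Proof:* **Step 1: references and set points.** By (1) and (7), $\dot q_i=k(F_i-P_i-q_i)$. Since $\sum_{i\in\mathcal V_K}(F_i-P_i)=-P_s$,
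$$\dot Q=k(u_s^*-Q).\tag{11}$$
So $Q$ is monotone, and each $r_i$ tends monotonically to $u_i^*$.

Both terms of $\dot v_i$ in (8) are multiples of $r_i-v_i$ with factors in $[0,\nu_i]$. Hence $\dot v_i=\beta_i(t)(r_i-v_i)$ with $\beta_i$ measurable and $0\le\beta_i\le2\nu_i$. Put $E_i(t,t')=\exp(-\int_{t'}^t\beta_i)$. Variation of constants and integration by parts give, at every continuity point of $r_i$,
$$r_i(t)-v_i(t)=E_i(t,0)\big(r_i(0)-v_i(0)\big)+\int_{[0,t]}E_i(t,t')\,dr_i(t').\tag{12}$$
Equations (11) and (12) hold for all gains and all initial states.

After a step from rest, $r(0)=v(0)=u^0$. If $\ell_s\ge0$, all $r_i$ are nondecreasing and (12) gives $v\le r$. If $\ell_s\le0$, it gives $v\ge r$, so $w=0$. These inequalities extend to the jump times because $r_i$ is monotone and $v_i$ is continuous.

In both cases $v_i$ is monotone and the last term of $\dot v_i$ vanishes. With $x=-\omega$ we can therefore write
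$$\dot v_i=h_i(t)\,x_i,\qquad0\le h_i(t)\le\kappa_i .\tag{13}$$

**Step 2: a positive system.** Work on the maximal interval on which the solution exists in $\Theta$. For $i\in\mathcal V_K$ define
$$y_i=M_i(\dot x_i+\nu_ix_i),\qquad m_i=y_i+g_ix_i .$$
Then $y_i=0$ on $\mathcal V_F$, and (1) and (8) give $m_i=F_i(\theta)-P_i-v_i$. By Lemma A.1(a) and (13), almost everywhere,
$$\dot m_i=-(K(t)x)_i-h_ix_i,\tag{14}$$
where $K(t)$ is a Laplacian with $K_{ii}\le b_i$. Equivalently,
$$\begin{aligned}
g_i\dot x_i&=-(Kx)_i-h_ix_i,&&i\in\mathcal V_F,\\
\dot x_i&=y_i/M_i-\nu_ix_i,&&i\in\mathcal V_M,\\
\dot y_i&=-(g_i/M_i)y_i+(g_i\nu_i-h_i)x_i-(Kx)_i,&&i\in\mathcal V_M .
\end{aligned}\tag{15}$$

Regard (15) as a linear system whose bounded coefficients are fixed by the actual trajectory. The coefficient of $x_i$ in $\dot y_i$ is $g_i\nu_i-h_i-K_{ii}$, which is nonnegative by (9). The other off-diagonal coefficients are also nonnegative. So (15) preserves nonnegativity. By (14), $\sum_im_i$ is nonincreasing along each nonnegative solution.

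At $t=0$, the machines have $x_i=0$ and $y_i=m_i$, and the nodes of $\mathcal V_F$ have $x_i=m_i/g_i$. Lemma A.1 gives $m(0)=\ell_K+A\ell_P$, where $A$ is nonnegative with unit column sums.

Splitting $\ell=\ell^+-\ell^-$ writes the solution as a difference $(x^{(1)},y^{(1)})-(x^{(2)},y^{(2)})$ of nonnegative solutions of (15), with
$$\sum_im_i^{(1)}\le\|\ell^+\|_1,\qquad\sum_im_i^{(2)}\le\|\ell^-\|_1 .\tag{16}$$
Since $\omega_i^+\le x_i^{(2)}$ and $\omega_i^-\le x_i^{(1)}$, the two sums in (b) are bounded as claimed.

For a load increase the second solution is zero, so $x,y\ge0$ on $\mathcal V_K$. At the passive nodes, $x_P=A(t)^Tx_K\ge0$. Also $u_i=v_i+c_ix_i\ge u_i^0$. Summing (1) gives
$$u_s^*-u_s=\sum_i\big(y_i+(D_i-M_i\nu_i)x_i\big)\ge0 .$$

**Step 3: security.** The vector $\Delta=F(\theta)-F(\theta^0)$ has zero sum. Its entries are
$$\Delta_i=m_i+(v_i-u_i^0)-\ell_i\ \text{ on }\mathcal V_K,\qquad\Delta_i=-\ell_i\ \text{ on }\mathcal V_P .$$
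If $\ell_s\ge0$, then $v\ge u^0$, and (16) gives $\sum_i\Delta_i^-\le\|\ell^-\|_1+\|\ell^+\|_1$. If $\ell_s\le0$, the same bound holds for $\sum_i\Delta_i^+$.

In either case $\frac12\|\Delta\|_1\le\|\ell\|_1$. By Lemma A.1(b), no line flow changes by more than $\|\ell\|_1$. By (3), $\theta$ stays in a subset of $\Theta$ that is compact modulo shifts. The other states are bounded, so the solution is global. Theorem V.1(a), whose proof uses only (11) and (12) from this section, shows that it is restoring. This proves (a) and (b).

**Step 4: comparison.** Consider a load increase. Let $(\tilde\theta,\tilde\omega,\tilde u)$ be either a response as in (d) or the constant solution $(\theta^*,0,u^*)$. On $\mathcal V_K$ put
$$\psi_i=\tilde\theta_i-\theta_i,\qquad\zeta_i=\frac{u_i^*-v_i}{\kappa_i}\ge0,\qquad\rho_i=u_i^*-r_i\ge0,$$
and define
$$\Psi=\max\Big\{\max_{i\in\mathcal V_K}(\psi_i+\zeta_i),\ \max_{i\in\mathcal V_M}\big(\psi_i+\dot\psi_i/\nu_i\big)\Big\}.$$
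Then $\psi_j\le\Psi$ for all $j\in\mathcal V_K$, and $\zeta_i\le\Psi-\psi_i$.

Subtract the two copies of (1) and apply Lemma A.1(a). For a Laplacian $\tilde K(t)$ with $\tilde K_{ii}\le b_i$,
$$\begin{aligned}
M_i\ddot\psi_i+(D_i+c_i)\dot\psi_i&=-(\tilde K\psi)_i+\tilde u_i+c_i\tilde\omega_i-v_i\\
&\le b_i(\Psi-\psi_i)+\kappa_i\zeta_i\\
&\le g_i\nu_i(\Psi-\psi_i).
\end{aligned}\tag{17}$$
We also have
$$\dot\psi_i\le\nu_i(\Psi-\psi_i),\qquad i\in\mathcal V_K.\tag{18}$$
On $\mathcal V_F$ this is (17), and on $\mathcal V_M$ it follows from the definition of $\Psi$.

The function $\Psi$ is a maximum of finitely many locally absolutely continuous functions. At almost every time, $\dot\Psi$ equals the derivative of any function attaining the maximum. There are two cases.

*Case 1: $\Psi=\psi_i+\dot\psi_i/\nu_i$ for a machine $i$.* Then $\dot\psi_i=\nu_i(\Psi-\psi_i)$, and (17) gives
$$M_i\nu_i\dot\Psi=M_i\ddot\psi_i+(D_i+c_i)\dot\psi_i-g_i\dot\psi_i\le0 .$$

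*Case 2: $\Psi=\psi_i+\zeta_i$.* Both arguments of the minmod are nonnegative, so
$$\dot\zeta_i=-\min\{x_i,\ \nu_i\zeta_i-\nu_i\rho_i/\kappa_i\}.$$
Therefore
$$\dot\Psi=\max\Big\{\dot\psi_i-x_i,\ \dot\psi_i-\nu_i\zeta_i+\frac{\nu_i\rho_i}{\kappa_i}\Big\}.$$
The first entry equals $\tilde\omega_i\le0$. By (18), $\dot\psi_i\le\nu_i\zeta_i$, so the second is at most $\nu_i\rho_i/\kappa_i$.

Thus $\dot\Psi\le\max_j\nu_j\rho_j/\kappa_j$ almost everywhere. For both kinds of comparison solution, $\psi(0)\le0$, and $\dot\psi_i(0)=0$ on $\mathcal V_M$. Hence $\Psi(0)\le\max_j(u_j^*-u_j^0)/\kappa_j$, and
$$\psi_i(t)\le\Psi(t)\le\delta\qquad\text{for all }t .$$

For a competing response, $\psi_i=\phi_i-\tilde\phi_i$, which proves (d). For the constant solution, $\psi_i=\phi_i-\phi_i^*$, which together with Theorem III.1 proves (c). $\Box$

To bound $\delta$, let $a_j$ be a Lipschitz constant of $R_j$ on $[u_s^0,u_s^*]$. One may always take $a_j=1$. For quadratic costs with inactive limits, $a_j$ is the participation factor.

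**Corollary IV.4.** In Theorem IV.3, consider a load increase and delays bounded by $\tau$, that is, $\sigma_i(t)\ge t-\tau$. Then
$$\frac{\delta}{\ell_s}\le\max_j\frac{a_j}{\kappa_j}+\Big(\tau+\frac1k\Big)\max_j\frac{a_j\nu_j}{\kappa_j}.\tag{19}$$
Over all overshoot-free restoring responses,
$$\inf T=H,\qquad\inf\int_0^\infty|\omega_i|\,dt=\phi_i^*\quad(i\in\mathcal V_K).$$
For any inertias and any finite $\tau$, one sequence of FLPIAC tunings approaches all these infima. The sequence depends only on the $M_i$, the $D_i$ and upper bounds on the $b_i$.

*Proof:* By (11), $\rho_j(t)\le a_j\ell_se^{-k(t-\tau)^+}$. Substitution in (10) gives (19). Now fix $k$ and fix $\nu_i$ with $M_i\nu_i\le D_i$. Let $\kappa_i\to\infty$ with $c_i=(b_i+\kappa_i)/\nu_i$. Then (9) holds and $\delta\to0$. Apply Theorems III.1 and IV.3(c). $\Box$

This solves Problem II.4.

**Remark IV.5 (the price of added damping).** Where $c_i=0$, the input $u_i$ is monotone and respects its capacity limits. Where $c_i>0$, this is guaranteed only for $v_i$, although (b) gives $u_i^0\le u_i\le u_i^0+\ell_s$ after a load increase.

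Large $c_i$ can also slow the dispatch. Since $\|u-u^*\|_1\le u_s^*-u_s+2\sum_ic_ix_i$,
$$\int_0^\infty\|u-u^*\|_1\,dt\le\sum_i(D_i+2c_i)(\phi_i^*+\delta).$$
For every overshoot-free restoring response, this integral is at least $\ell_sH$. So when $c=0$, FLPIAC also minimizes the integrated dispatch error to within $D_s\delta$. Unlike MLPIAC, it does not keep marginal costs equal inside an area during the transient.

**Remark IV.6 (faulty coordination).** After a load increase, the property $\omega_i\le0$ does not require correct messages. For arbitrary bounded measurable signals $r_i$ and $w\ge0$, the last term of $\dot v_i$ only adds a nonnegative input to (15). The frequencies therefore stay at or below nominal for as long as $\theta$ stays in $\Theta$.

## V. Stability analysis of FLPIAC

This section allows arbitrary initial controller states and does not use (9).

**Theorem V.1.** Let Assumptions II.1 and IV.2 hold, with any $k,\kappa_i,\nu_i>0$ and $c_i\ge0$.

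(a) Suppose the angles of a solution stay in a subset of $\Theta$ that is compact modulo shifts. Then $\omega\to0$ and $u,v,q\to u^*$. Modulo shifts, $\theta$ converges to the solution $\theta^*\in\Theta$ of $F(\theta^*)=P+u^*$.

(b) If such a $\theta^*$ exists, the corresponding equilibrium is locally asymptotically stable modulo shifts.

*Proof:* **Step 1: finite variation.** For every $t'$ we have $\int_{t'}^\infty\beta_i(t)E_i(t,t')\,dt\le1$. Multiply (12) by $\beta_i$, take absolute values and integrate. With (11), this gives
$$\int_0^\infty|\dot v_i|\,dt\le|r_i(0)-v_i(0)|+|Q(0)-u_s^*|.\tag{20}$$
Hence $v$ has a limit $v^\infty$.

**Step 2: synchronization.** Put $\hat D_i=D_i+c_i$ and $\bar\omega=(P_s+v_s)/\hat D_s$. Let $p_i=P_i+v_i-\hat D_i\bar\omega$ on $\mathcal V_K$ and $p_i=P_i$ on $\mathcal V_P$. Since $\sum_ip_i=0$, the function
$$W=\sum_{(i,j)\in\mathcal E}B_{ij}(1-\cos\theta_{ij})-p^T\theta+\frac12\sum_{i\in\mathcal V_M}M_i(\omega_i-\bar\omega)^2$$
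is invariant under shifts. By (1),
$$\dot W=-\sum_{i\in\mathcal V_K}\hat D_i(\omega_i-\bar\omega)^2-\dot p^T\theta-\dot{\bar\omega}\sum_{i\in\mathcal V_M}M_i(\omega_i-\bar\omega).\tag{21}$$

Because $F$ and $v$ are bounded, so are $\omega$ and $W$. The last two terms of (21) are bounded by a constant times $\|\dot v\|_1$, which is integrable by (20). Therefore $\omega_i-\bar\omega\in L^2$.

These functions are Lipschitz, so they tend to zero. All frequencies thus converge to
$$\omega^\infty=\frac1{\hat D_s}\sum_i(v_i^\infty-u_i^*).$$

**Step 3: optimality.** We have $r\to u^*$ and $w\to w^\infty=\sum_i(u_i^*-v_i^\infty)^+$. The expression for $\dot v_i$ in (8) therefore converges, and its limit is zero because $v_i$ is bounded. Its two terms cannot have opposite signs, so both tend to zero.

Suppose $v_j^\infty<u_j^*$ for some $j$. Then $w^\infty>0$, and the vanishing of the second term forces $v^\infty\le u^*$. Hence $\omega^\infty<0$. The minmod term at $j$ then has a positive limit, which is a contradiction.

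So $v^\infty\ge u^*$. If this inequality is strict at some $j$, then $\omega^\infty>0$ and the minmod term at $j$ has a negative limit, again a contradiction. Hence $v^\infty=u^*$ and $\omega^\infty=0$.

At a machine, $\dot\omega_i$ is Lipschitz, so Barbalat's lemma gives $\dot\omega_i\to0$. It follows that $F(\theta)\to P+u^*$ and $q\to u^*$. Compactness and the injectivity of $F$ modulo shifts prove (a).

**Step 4: Lyapunov stability.** Let $W^*$ be $W$ with $v$ replaced by $u^*$. As a function of the angles modulo shifts and the machine frequencies, $W^*$ has a strict local minimum at $(\theta^*,0)$, because its Hessian there is positive definite.

Fix a small closed ball about this point, with angles in $\Theta$. For small initial deviations, (20) keeps $v$ close to $u^*$, and in the ball $|W-W^*|\le C\|v-u^*\|_1$. While the solution is in the ball, (20) and (21) give
$$W^*(t)\le W^*(0)+C'\big(\|v(0)-u^*\|_1+|Q(0)-u_s^*|\big),$$
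with $C'$ independent of $t$.

For small enough initial deviations, the solution therefore cannot reach the boundary of any prescribed smaller ball. Each $q_i$ is a stable first-order filter of $F_i-P_i$ and stays close to $u_i^*$. This proves stability, and (a) gives attractivity. $\Box$

## VI. Case study

The following example is evaluated in closed form. Take a chain of $n$ inverters, each with damping $D$, joined by unloaded lines of susceptance $B$. The costs are equal and quadratic, with inactive limits. A load $\varepsilon<B$ is added at node 1.

At the new dispatch, line $(j,j+1)$ carries $\varepsilon(n-j)/n$. Hence $\phi_n^*=0$ and
$$H=\frac D\varepsilon\sum_{j=1}^{n-1}j\arcsin\frac{\varepsilon(n-j)}{nB}\ \ge\ \frac DB\,\frac{n^2-1}{6}.$$

Choose $c_i=0$, $\kappa_i=B$ and $\nu_i=2B/D$, which satisfy (9). Every input is then monotone and no frequency overshoots. By (19) with $a_j=1/n$,
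$$T\le H+\frac DB+2\Big(\tau+\frac1k\Big).$$
The gap to the limit is independent of $n$, while $H$ grows like $n^2$. Large gains are not needed.

For a numerical comparison, let $n=100$ and $D/B=0.01$ s, so that $H>16.6$ s. Give MLPIAC the gain $k_1=0.4\ \mathrm s^{-1}$ used in [1], and suppose its response is restoring. For FLPIAC take $k=10\ \mathrm s^{-1}$ and $\tau=0.1$ s. The integrals below are in units of $(\varepsilon/D_s)\times1$ s.

| | MLPIAC | FLPIAC |
|---|---|---|
| Lag $T$ | $2.5$ s | between $H$ and $H+0.41$ s |
| Overshoot $\int\omega_n^+\,dt$ | more than $14.1$ | $0$ |
| Total error $\int\lvert\omega_n\rvert\,dt$ | more than $14.1$ | at most $0.41$ |

The aggregate frequency of [1] has integral $-2.5$ in these units. Under MLPIAC, the overshoot at the far end is thus more than five times the entire aggregate frequency error. FLPIAC removes the overshoot at the cost of a longer lag, and by Theorem III.1 all but $0.41$ s of that lag is unavoidable.

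## VII. Conclusion

For lossless networks and load increases within the line margins, the infimum of the lag of overshoot-free secondary control is the number $H$ in (4). It depends on the power flows and the damping, and faster communication cannot reduce it. A total input without overshoot is not enough to prevent overshoot of the bus frequencies.

FLPIAC limits the PIAC allocation by the local frequency error. With a local tuning rule, it is overshoot-free and comes within an explicit distance of the limit. Its local stability requires no gain condition.

Steps larger than the margin (3), lossy lines and actuator dynamics remain open. So does the exact limit for underdamped machines when hard bounds are imposed on the individual transient inputs.

## Appendix A. Preliminaries on power flows

Subscripts $K$ and $P$ denote the blocks belonging to $\mathcal V_K$ and $\mathcal V_P$.

**Lemma A.1.** Let $\theta,\theta'\in\Theta$.

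(a) We have $F(\theta)-F(\theta')=L(\theta-\theta')$ for a Laplacian $L$ with line weights in $(0,B_{ij}]$. The Jacobian of $F$ is a Laplacian of the same kind. In particular, $F$ is injective on $\Theta$ modulo shifts. For any such $L$, put
$$A=-L_{KP}L_{PP}^{-1},\qquad K=L_{KK}-L_{KP}L_{PP}^{-1}L_{PK}.$$
Then $A$ is nonnegative with unit column sums, and $K$ is a Laplacian with $K_{ii}\le b_i$. Moreover:

- if $Lx=y$ and $y_P=0$, then $x_P=A^Tx_K$ and $y_K=Kx_K$;
- if $Lx=y$ and $x_K=0$, then $y_K=-Ay_P$.

(b) On every line,
$$B_{ij}|\sin\theta_{ij}-\sin\theta'_{ij}|\le\tfrac12\|F(\theta)-F(\theta')\|_1 .$$

(c) Under Assumptions II.1 and II.2, there is $\theta^*\in\Theta$ with $F(\theta^*)=P+u^*$. There is also a unique $\theta(0)\in\Theta$ with $\theta_K(0)=\theta_K^0$ that satisfies the passive equations after the step. It satisfies $F_K(\theta(0))-F_K(\theta^0)=A\ell_P$, with $A$ as in (a).

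*Proof:* (a) The mean value theorem gives the weights. By connectivity, $L_{PP}$ is a nonsingular M-matrix, so its inverse is nonnegative. Hence $A\ge0$ and $K\le L_{KK}$ entrywise. The identities $\mathbf 1^TA=\mathbf 1^T$ and $K\mathbf 1=0$ follow from $L\mathbf 1=0$ and symmetry. The remaining statements are block elimination.

(b) Let $\eta=\theta-\theta'$. If $\eta_i=\eta_j$ there is nothing to prove, so let $\eta_i>\eta_j$. On every line leaving $S=\{l:\eta_l\ge\eta_i\}$, the change of outward flow is positive. These changes sum to $\sum_{l\in S}(F_l(\theta)-F_l(\theta'))$. This is at most half the 1-norm, because $F(\theta)-F(\theta')$ has zero sum.

(c) For $\alpha\in[0,1]$ consider the two problems
$$F(\theta)-F(\theta^0)=\alpha(u^*-u^0-\ell)$$
and
$$\theta_K=\theta_K^0,\qquad F_P(\theta)-F_P(\theta^0)=-\alpha\ell_P .$$
Both are solved by $\theta^0$ at $\alpha=0$. By the implicit function theorem, solvability in $\Theta$ is an open condition on $\alpha$.

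Any solution in $\Theta$ has $\frac12\|F(\theta)-F(\theta^0)\|_1\le\|\ell\|_1$. For the first problem this holds because $\|u^*-u^0\|_1=|\ell_s|$, and for the second by (a). By (b) and (3), the solutions lie in a subset of $\Theta$ that is compact modulo shifts. Solvability is therefore also a closed condition, and it holds at $\alpha=1$. Uniqueness and the last formula follow from (a). $\Box$
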